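# A short convergence proof for a corrected nonmonotone SQP method for constrained multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rashidi and Khorram state that every accumulation point of their nonmonotone sequential quadratic programming method is weakly or strongly critical. We show that this is false as published: the iterates can converge to an infeasible point of a convex problem that satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) everywhere. We make two small changes to the algorithm and give a short, self-contained convergence proof. If the gradients are Lipschitz continuous, the iterates are bounded, and the MFCQ holds at every accumulation point, then every accumulation point of the corrected method is strongly critical. Under the same assumptions, the published conclusion holds for a run of the unchanged method if and only if the constraint violation tends to zero. Examples show that neither change can be omitted in general, and that the MFCQ at the iterates alone is not enough.

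**AMS subject classifications (2020):** 90C29, 90C30, 90C55.

**Keywords:** SQP method, Nonmonotone line search, Exact penalty function, Constraint qualification, Counterexample.

## 1 Introduction

Descent methods for multiobjective optimization problems (MOPs) obtain a search direction from an auxiliary problem and need no preassigned weights [3]. For constrained MOPs, Fliege and Vaz [4] developed a sequential quadratic programming (SQP) method. Ansary and Panda [1] later combined a subproblem that is always feasible with an exact penalty function and a monotone line search.

Rashidi and Khorram [10] kept that subproblem, changed the penalty function and its update, and adopted the max-type nonmonotone rule of Grippo, Lampariello, and Lucidi [5]. Their algorithm is called NMOSQP. Their main result [10, Theorem 2] says that all accumulation points are weakly or strongly critical. It assumes Lipschitz gradients, boundedness, and the MFCQ at the iterates. The MFCQ at the limit points is announced as an assumption in [10, Section 2].

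**That theorem is false as stated, even with the MFCQ everywhere, so we cannot prove it at its published strength.** There are two independent obstructions. The penalty test accepts an arbitrarily small predicted decrease, and the line search model ignores nearly active constraints.

We prove the following under Lipschitz gradients, bounded iterates, and the MFCQ at every accumulation point.

- Once these two features are corrected, every accumulation point is strongly critical (Theorem 1). The weakly critical alternative is not needed.
- For the published algorithm, the same holds whenever the constraint violation tends to zero (Proposition 1). This condition is also necessary, so under our assumptions the proposition covers every run for which the published conclusion is true.

The proof rests on one identity for the multipliers of the subproblem. Its limit form shows both that the penalty parameter is eventually constant and that accumulation points are critical. This removes three parts of the arguments in [1, 10]: the continuity of the subproblem solution, the convergence analysis for a degenerating penalty parameter, and the treatment of weakly critical points. No lemma from those papers is used.

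Several ingredients have earlier sources. The corrected penalty test is essentially that of [1], rescaled. Linearizing all terms of a maximum and using simplex multipliers are standard in minimax methods; see Polak [8]. Controlling a penalty parameter by an MFCQ-type condition is also classical; see Burke and Han [2]. In place of the backward induction of [5], we estimate the decrease over one memory window. Jia and Wang [6, Proposition 5.1] obtained such an estimate for proximal gradient methods, and related bounds appear in [7, 9]. Lemma 4 is a version for real sequences with an error term, and we claim no novelty for its mechanism.

Section 2 fixes the notation, and Section 3 describes both versions of the algorithm. Section 4 contains the proofs, Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Preliminaries

Let $f_i,g_j:\mathbb R^n\to\mathbb R$ be continuously differentiable, and consider

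$$\min\ (f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in J_0:=\{1,\dots,p\}. \tag{1}$$

The constraint violation, the active set, and the penalty functions are

$$v(x)=\max\{0,g_1(x),\dots,g_p(x)\},\qquad \mathcal A(x)=\{j: g_j(x)=v(x)\},$$

$$\psi^i_\rho(x)=\rho\,\bigl(f_i(x)-\underline f_i\bigr)+v(x).$$

Here $\rho>0$, and the constant $\underline f_i$ is a lower bound for $f_i$ at the iterates. For $J\subseteq J_0$, put

$$v^*_J(x;d)=\max\bigl\{0,\ g_j(x)+\nabla g_j(x)^Td\ \ (j\in J)\bigr\}-v(x).$$

We use two models for the change in $\psi^i_\rho$:

$$\chi^i_\rho(x;d)=\rho\nabla f_i(x)^Td+v^*_{\mathcal A(x)}(x;d),\qquad \Delta^i_\rho(x;d)=\rho\nabla f_i(x)^Td+v^*_{J_0}(x;d).$$

The first is the model of [10]. The second includes all constraints.

**Definition 1** ([10]). The MFCQ holds at $x\in\mathbb R^n$, feasible or not, if some $u\in\mathbb R^n$ satisfies $\nabla g_j(x)^Tu<0$ for all $j\in\mathcal A(x)$.

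**Definition 2** ([1, 10]). A feasible point $x$ is *strongly critical* if there are $\lambda\in\mathbb R^m_+\setminus\{0\}$ and $\mu\in\mathbb R^p_+$ with

$$\sum_i\lambda_i\nabla f_i(x)+\sum_j\mu_j\nabla g_j(x)=0,\qquad \mu_jg_j(x)=0\quad(j\in J_0).$$

A *weakly critical* point is a feasible point that is the limit of infeasible points satisfying a further ratio condition [10, Definition 2]. We will not need that condition. Note that critical points of both kinds are feasible.

## 3 Description of the algorithm

At the iterate $x_k$, let $(d_k,z_k)$ solve

$$\begin{aligned}\min_{d,z}\quad& z+\tfrac12\|d\|^2\\ \text{s.t.}\quad&\nabla f_i(x_k)^Td\le z,\quad i=1,\dots,m,\\ &g_j(x_k)+\nabla g_j(x_k)^Td\le z,\quad j\in J_0.\end{aligned}\tag{2}$$

This convex quadratic program has a unique solution. The solution is characterized by feasibility and the existence of multipliers $\lambda^k,\mu^k\ge0$ that satisfy complementary slackness and

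$$d_k+\sum_i\lambda_i^k\nabla f_i(x_k)+\sum_j\mu_j^k\nabla g_j(x_k)=0,\qquad \sum_i\lambda_i^k+\sum_j\mu_j^k=1. \tag{3}$$

We abbreviate

$$v_k=v(x_k),\qquad w_k=v_k-z_k,\qquad \chi_k^i=\chi^i_{\rho_k}(x_k;d_k),\qquad \Delta_k^i=\Delta^i_{\rho_k}(x_k;d_k).$$

### 3.1 Nonmonotone line search

Fix an integer $N\ge0$, and choose integers $0\le N_k\le\min\{k,N\}$. This includes every memory rule allowed in [10]. A step length $\theta$ is *acceptable* if

$$\psi^i_{\rho_{k+1}}(x_k+\theta d_k)\le R_k^i+\gamma\theta P_k^i\quad\text{for all } i,\qquad R_k^i:=\max_{0\le l\le N_k}\psi^i_{\rho_{k-l}}(x_{k-l}), \tag{4}$$

where the predicted change $P_k^i$ is specified below.

### 3.2 NMOSQP and its corrected version

1. Choose $x_0\in\mathbb R^n$, $\rho_0>0$, and $r,\gamma,\tau\in(0,1)$. Set $k=0$.
2. Solve (2), and stop if $d_k=0$.
3. If the penalty test holds, set $\rho_{k+1}=\rho_k$. Otherwise, set
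$$\rho_{k+1}=\min\Bigl\{\tau\rho_k,\ \min_{i:\,\nabla f_i(x_k)^Td_k>0}\frac{v_J^*(x_k;d_k)+\frac12\|d_k\|^2}{-\nabla f_i(x_k)^Td_k}\Bigr\}.\tag{5}$$
4. Let $\theta_k$ be the first acceptable number among $1,r,r^2,\dots$.
5. Put $x_{k+1}=x_k+\theta_kd_k$, increase $k$ by one, and return to Step 2.

**Published version.** Here $J=\mathcal A(x_k)$ and $P_k^i=\chi^i_{\rho_{k+1}}(x_k;d_k)$. The penalty test is

$$v_k=0,\quad\text{or}\quad \chi_k^i<0\ \text{ for all } i.\tag{T}$$

**Corrected version.** Here $J=J_0$ and $P_k^i=\Delta^i_{\rho_{k+1}}(x_k;d_k)$. The penalty test is

$$\Delta_k^i\le-\tfrac12\min\{1,\rho_k\}\,\|d_k\|^2\ \text{ for all } i.\tag{T$'$}$$

We have adopted two conventions. First, the stopping tolerance is zero; a positive tolerance only truncates the run. Second, the inner minimum in (5) is restricted to indices with $\nabla f_i(x_k)^Td_k>0$, since otherwise the formula can return a negative parameter. The convergence proofs use only that an update gives $0<\rho_{k+1}\le\tau\rho_k$, and the counterexamples never trigger an update.

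## 4 Convergence analysis

### 4.1 Assumptions

Throughout this section, $\{x_k\}$ is an infinite sequence generated by either version, and the following hold.

- **(A1)** All gradients $\nabla f_i$ and $\nabla g_j$ are Lipschitz continuous, with constant $L>0$, on a convex set containing every $x_k$ and $x_k+d_k$.
- **(A2)** The sequence $\{x_k\}$ is bounded.
- **(A3)** The MFCQ holds at every accumulation point of $\{x_k\}$.

Assumptions (A1) and (A2) are the parts of the smoothness and boundedness assumptions of [10] that we need. Assumption (A3) is the one announced in [10, Section 2].

### 4.2 Global convergence

**Lemma 1.** At every iteration,

$$w_k=\|d_k\|^2+v_k\sum_i\lambda_i^k+\sum_j\mu_j^k\bigl(v_k-g_j(x_k)\bigr), \tag{6}$$

and all terms on the right are nonnegative. Moreover,

$$\chi_k^i\le\Delta_k^i\le\rho_kz_k+\max\{0,z_k\}-v_k,\qquad \Delta_k^i\le\chi_k^i+v_k, \tag{7}$$

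and, for $\rho>0$ and $\theta\in[0,1]$,

$$\psi^i_\rho(x_k+\theta d_k)\le\psi^i_\rho(x_k)+\theta\Delta^i_\rho(x_k;d_k)+\tfrac12(1+\rho)L\theta^2\|d_k\|^2. \tag{8}$$

*Proof.* Multiply the constraints of (2) by their multipliers and add. Complementary slackness and (3) give
$$z_k=\sum_j\mu_j^kg_j(x_k)-\|d_k\|^2.$$
Subtracting this from $v_k=(\sum_i\lambda_i^k+\sum_j\mu_j^k)v_k$ gives (6). In particular, $z_k\le v_k$.

By the constraints of (2), we have $\nabla f_i(x_k)^Td_k\le z_k$ and
$$-v_k\le v^*_{\mathcal A(x_k)}(x_k;d_k)\le v^*_{J_0}(x_k;d_k)\le\max\{0,z_k\}-v_k\le 0.$$
These inequalities give (7).

Finally, (A1) yields
$$g_j(x_k+\theta d_k)\le(1-\theta)g_j(x_k)+\theta\bigl(g_j(x_k)+\nabla g_j(x_k)^Td_k\bigr)+\tfrac L2\theta^2\|d_k\|^2.$$
Taking the maximum over $j$ and zero, we obtain
$$v(x_k+\theta d_k)\le v_k+\theta v^*_{J_0}(x_k;d_k)+\tfrac L2\theta^2\|d_k\|^2.$$
Adding $\rho$ times the usual quadratic upper bound for $f_i$ gives (8). □

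**Lemma 2.** Suppose that $(x_k,d_k,\lambda^k,\mu^k)\to(\bar x,0,\bar\lambda,\bar\mu)$ along a subsequence. Then $\bar\lambda\ne0$, and $\bar x$ is strongly critical.

*Proof.* Along the subsequence, the constraints of (2) give $\liminf z_k\ge v(\bar x)$, that is, $\limsup w_k\le0$. Hence every term in (6) tends to zero. Together with (3), this gives

$$v(\bar x)\sum_i\bar\lambda_i=0,\qquad \bar\mu_j\bigl(v(\bar x)-g_j(\bar x)\bigr)=0,\qquad \sum_i\bar\lambda_i\nabla f_i(\bar x)+\sum_j\bar\mu_j\nabla g_j(\bar x)=0.$$

If $\bar\lambda=0$, then $\bar\mu$ is a probability vector supported on $\mathcal A(\bar x)$. The inner product of the last equation with the vector $u$ of Definition 1 then gives $0<0$. Thus $\bar\lambda\neq0$. The first equation now gives $v(\bar x)=0$, and the other two are the conditions of Definition 2. □

**Lemma 3.** In either version, the penalty test fails only finitely often.

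*Proof.* We first show that a failure at iteration $k$ implies

$$z_k>0\quad\text{and}\quad w_k<2\rho_kv_k. \tag{9}$$

If $z_k\le0$, then (7) gives
$$\Delta_k^i\le-\rho_k|z_k|-v_k\le-\min\{1,\rho_k\}\,w_k.$$
If $z_k>0$ and $w_k\ge2\rho_kv_k$, it gives
$$\Delta_k^i\le\rho_kz_k-w_k\le\rho_kv_k-w_k\le-\tfrac12w_k.$$
Since $w_k\ge\|d_k\|^2$, test (T′) holds in both cases. So does (T), because $\chi_k^i\le\Delta_k^i$ and $d_k\neq0$. This proves (9).

At a failure we have $v_k\ge z_k>0$, so (6) and (9) give
$$\|d_k\|^2<2\rho_kv_k,\qquad \sum_i\lambda_i^k<2\rho_k.$$
Infinitely many failures would force $\rho_k\to0$. Since $\{v_k\}$ is bounded, we would have $d_k\to0$ and $\lambda^k\to0$ along the failures. By (A2) and (3), $x_k$ and $\mu^k$ converge along a further subsequence. This contradicts Lemma 2. □

**Remark 1.** The corrected version is well defined. Suppose that $\rho_k>0$ and the test fails. Then $z_k>0$, so $v_J^*(x_k;d_k)\le-w_k\le-\|d_k\|^2$. Consequently, in either version, (5) gives $\rho_{k+1}>0$ and $P_k^i\le-\frac12\|d_k\|^2$. In the corrected version, therefore, $P_k^i<0$ whether or not the test holds. Also, $\psi^i_{\rho_{k+1}}(x_k)\le\psi^i_{\rho_k}(x_k)\le R_k^i$, since $\underline f_i\le f_i(x_k)$. By (8), every sufficiently small step is acceptable.

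The next lemma handles the nonmonotonicity (compare [6, Proposition 5.1]). Its error term is needed only for the published version.

**Lemma 4.** Let $\{a_k\}$ be bounded below, and put $C_k=\max\{a_{k-N},\dots,a_k\}$. Let $c,M>0$ and $s_k,e_k\ge0$, with $e_k\to0$. Suppose that, for all large $k$,

$$a_{k+1}\le C_k,\qquad a_{k+1}\le C_k-cs_k+e_k,\qquad a_{k+1}\le a_k+Ms_k+e_k. \tag{10}$$

Then $s_k\to0$. If all $e_k$ vanish, then $\sum_ks_k<\infty$.

*Proof.* By the first inequality, $C_k$ is eventually nonincreasing, so it converges. Put $q=c/(c+M)$. Combining the other two inequalities with weights $1-q$ and $q$ cancels $s_k$. Hence, for large $k$ and all $l\ge k$,
$$a_{l+1}\le qa_l+(1-q)C_k+e_l,\quad\text{that is,}\quad C_k-a_{l+1}\ge q(C_k-a_l)-e_l.$$
Start from $C_k-a_{k+1}\ge cs_k-e_k$ and apply this inequality $N$ times. Each of $a_{k+1},\dots,a_{k+N+1}$ is then at most $C_k-cq^Ns_k+\sum_{l=k}^{k+N}e_l$. Their maximum is $C_{k+N+1}$, so
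$$cq^Ns_k\le C_k-C_{k+N+1}+\sum_{l=k}^{k+N}e_l.$$
The right side tends to zero. If all $e_l$ vanish, its sum over $k$ telescopes. □

**Theorem 1.** Let $\{x_k\}$ be generated by the corrected version, and assume (A1)–(A3). Then $\sum_k\|d_k\|^2<\infty$, and every accumulation point of $\{x_k\}$ is a strongly critical point of (1).

*Proof.* By Lemma 3, for all large $k$ the test holds and $\rho_{k-N}=\dots=\rho_{k+1}=\rho>0$. We consider only such $k$. Put
$$\sigma=\tfrac12\min\{1,\rho\},\qquad M=\tfrac12(1+\rho)L,\qquad a_k=\psi^1_\rho(x_k).$$
The sequence $\{a_k\}$ is bounded by (A2). Moreover, $\psi_\rho^i(x_k)\le R_k^i$ for all $i$, and $R_k^1\le C_k$.

Test (T′) says that $\Delta_k^i\le-\sigma\|d_k\|^2$. By (8), every $\theta\in(0,1]$ with $M\theta\le(1-\gamma)\sigma$ is therefore acceptable. Hence
$$\theta_k\ge\delta:=\min\{1,\ r(1-\gamma)\sigma/M\}.$$
Now (4) and (8), with $i=1$, give
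$$a_{k+1}\le C_k-\gamma\delta\sigma\|d_k\|^2,\qquad a_{k+1}\le a_k+M\|d_k\|^2.$$
Lemma 4, with $s_k=\|d_k\|^2$ and $e_k=0$, yields $\sum_k\|d_k\|^2<\infty$.

Given an accumulation point, choose a subsequence converging to it along which the multipliers also converge. Lemma 2 shows that the point is strongly critical. □

**Remark 2.** The MFCQ at the iterates matters only for finite termination. If $d_k=0$ and the MFCQ holds at $x_k$, the proof of Lemma 2, applied to a constant sequence, shows that $x_k$ is strongly critical.

The same lemmas determine when the published conclusion is true.

**Proposition 1.** Let $\{x_k\}$ be generated by the published version, and assume (A1)–(A3). The following are equivalent:

1. Every accumulation point is weakly or strongly critical.
2. $v(x_k)\to0$.
3. Every accumulation point is strongly critical.

*Proof.* Clearly (3) implies (1) in this list. The first statement implies the second because critical points are feasible and $\{x_k\}$ is bounded.

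Assume that $v_k\to0$. Take $\rho$, $M$, $a_k$, and large $k$ as in the proof of Theorem 1. Lemma 1 gives
$$\chi_k^i\le\Delta_k^i\le\rho z_k\le\rho\,(v_k-\|d_k\|^2). \tag{11}$$
By (T), or by (11) when $v_k=0$, we have $\chi_k^i<0$. Thus (4), (8), and (11) give
$$a_{k+1}\le C_k,\qquad a_{k+1}\le a_k+M\|d_k\|^2+\rho v_k.$$

Put $K=2(1+\rho)/((1-\gamma)\rho)$, so that $K\ge2$. If $\|d_k\|^2\ge Kv_k$, then (7) and (11) give $\chi_k^i\le-\frac\rho2\|d_k\|^2$ and
$$\Delta_k^i-\gamma\chi_k^i\le(1-\gamma)\Delta_k^i+\gamma v_k\le(1+\rho)v_k-(1-\gamma)\rho\|d_k\|^2\le-\tfrac12(1-\gamma)\rho\|d_k\|^2.$$
By (8), it follows that $\theta_k\ge\delta':=\min\{1,\,r(1-\gamma)\rho/(2M)\}$. Hence $a_{k+1}\le C_k-c\|d_k\|^2$, where $c=\gamma\delta'\rho/2$.

If instead $\|d_k\|^2<Kv_k$, then
$$a_{k+1}\le C_k\le C_k-c\|d_k\|^2+cKv_k.$$

In both cases, (10) holds with $s_k=\|d_k\|^2$ and $e_k=(\rho+cK)v_k$. Lemma 4 gives $d_k\to0$, and Lemma 2 gives the third statement. □

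## 5 Counterexamples

In each example, $n=1$, the number $m$ is arbitrary, and all objectives equal one function $f$ that is bounded below. All functions are twice continuously differentiable with globally Lipschitz derivatives, and $\{(x_k,d_k,z_k)\}$ is bounded. The MFCQ holds at every iterate. Thus each example satisfies the hypotheses stated in [10, Theorem 2 and Section 4.1].

The first two problems are convex and satisfy the MFCQ everywhere. For them, put $t_k=4^{-k}/3$.

**Example 1** (Test (T) is too weak). Take $\rho_0=1$, $r=1/2$, $\gamma=1/10$, and any $N$ and $\{N_k\}$. This includes the values $\gamma=0.1$ and $N=10$ used in the experiments of [10]. Define
$$\varphi(x)=x^4+4^{4N+1}\max\{x,0\}^3\qquad(-1\le x\le1),$$
and extend $\varphi$ by its second-order Taylor polynomials at $\pm1$. Let
$$f(x)=x+\varphi(x),\qquad g_1(x)=3-x,\qquad x_0=-\tfrac13.$$

We show by induction that the published version gives $x_k=-t_k$ and $\rho_k=1$. At $x_k=-t_k$, the solution of (2) is $(d_k,z_k)=(1,2+t_k)$, with $\lambda^k=0$ and $\mu^k=1$. Hence $\chi_k^i=\Delta_k^i=-4t_k^3<0$, and (T) holds.

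On $[-1,1]$, the penalty function equals $\varphi$ plus a constant, which we discard. Then
$$t_k^4\le R_k^i\le4^{4N}t_k^4.$$
The number $\frac34t_k=2^{-2k-2}$ is a trial step. Every earlier trial step is at least $\frac32t_k$, so it leads to a point $y\in[t_k/2,1)$. It is rejected, because
$$\varphi(y)\ge\tfrac12\,4^{4N}t_k^3>4^{4N}t_k^4\ge R_k^i.$$
The step $\frac34t_k$ is accepted, because
$$\varphi(-t_k/4)=\frac{t_k^4}{256}\le t_k^4-\frac1{10}\cdot\frac34t_k\cdot4t_k^3.$$
Thus $x_{k+1}=-t_{k+1}$.

The iterates converge to $0$, where $g_1(0)=3$. The limit is infeasible, so it is neither weakly nor strongly critical. Since $d_k=1$, a stopping tolerance of at most one is never triggered. Since $\chi_k^i=\Delta_k^i$, changing the model alone does not help.

The faulty step in [10] is in the proof of its Lemma 5, which treats $(d,z)=(0,0)$ as feasible for (2). This is true only when $x_k$ is feasible.

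**Example 2** (The active-set model is inadequate). Take $\rho_0=1$, $r=1/4$, $\gamma=1/2$, $N=0$, and
$$f\equiv0,\qquad g_1(x)=6-6x,\qquad g_2(x)=6-x,\qquad x_0=-\tfrac13.$$
At $x_k=-t_k$, we have $\mathcal A(x_k)=\{1\}$. The solution of (2) is $(d_k,z_k)=(1,5+t_k)$, with $\lambda^k=0$ and $\mu^k=(0,1)$. Hence $\chi_k^i=-6$ and $\Delta_k^i=-1-5t_k$, so both (T) and (T′) hold.

With $P_k^i=\chi_k^i$, condition (4) reads
$$v(-t_k+\theta)\le6+6t_k-3\theta.$$
The trial steps $1,\frac14,\dots,4^{-k}$ satisfy $\theta\ge3t_k$. They are rejected, because
$$g_2(-t_k+\theta)=6+t_k-\theta>6+6t_k-3\theta.$$
The next trial step is $\theta=\frac34t_k$. It gives $v(-t_k+\theta)=6+6t_k-6\theta$ and is accepted. Thus $x_k=-t_k\to0$, although $v(0)=6$.

Changing the test alone therefore does not help either. The example shows that (8) is false with $\chi$ in place of $\Delta$, which is how it appears in [10, (15)]. With initial penalty parameter one, Algorithm 1 in the arXiv version of [1] produces the same sequence.

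**Example 3** (The MFCQ at the iterates is not enough). Take $\gamma\le1/2$, any other parameters, and
$$f(x)=\tfrac12(x+1)^2,\qquad g_1(x)=-x^2,\qquad x_0>0.$$
Every point is feasible, and the MFCQ holds at every $x\ne0$. At $x>0$, the solution of (2) is
$$d=-\frac{x^2}{1+3x},\qquad z=(1+x)d,$$
with $\sum_i\lambda_i=(2x-d)/(1+3x)\in(0,1)$. Since $z<0$, both tests hold, and both models equal $\rho(1+x)d$. Since $|d|<x$, we have
$$f(x+d)-f(x)=(1+x)d+\tfrac12d^2\le\tfrac12(1+x)d,$$
so the unit step is accepted. Both versions therefore generate
$$x_{k+1}=x_k-\frac{x_k^2}{1+3x_k},$$
which decreases to $0$.

The limit is not strongly critical, since $f'(0)=1$ and $g_1'(0)=0$. It is not weakly critical, since there are no infeasible points. Thus (A3) cannot be replaced by the MFCQ at the iterates.

## 6 Conclusion

The convergence theorem of [10] fails for the algorithm as published. It becomes true when the penalty test demands a sufficient decrease and the line search model includes all constraints. Under (A1)–(A3), identity (6) and one window estimate then show that every accumulation point is strongly critical. Under the same assumptions, the published algorithm has this property exactly when its constraint violation tends to zero.

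## References

[1] Ansary, M.A.T. and Panda, G. A sequential quadratic programming method for constrained multiobjective optimization problems, J. Appl. Math. Comput. 64 (2020), 379–397; arXiv:1812.03768.

[2] Burke, J.V. and Han, S.-P. A robust sequential quadratic programming method, Math. Program. 43 (1989), 277–303.

[3] Fliege, J. and Svaiter, B.F. Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000), 479–494.

[4] Fliege, J. and Vaz, A.I.F. A method for constrained multiobjective optimization based on SQP techniques, SIAM J. Optim. 26(4) (2016), 2091–2119.

[5] Grippo, L., Lampariello, F. and Lucidi, S. A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986), 707–716.

[6] Jia, X. and Wang, K. Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property, arXiv:2612.50481.

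[7] Liu, P., Mordukhovich, B. and Shen, H. Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization, arXiv:2612.26320.

[8] Polak, E. Optimization: Algorithms and consistent approximations, Springer, New York, 1997.

[9] Qian, Y., Tao, T., Pan, S. and Qi, H. GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property, arXiv:2504.11385.

[10] Rashidi, M. and Khorram, E. A nonmonotone line search method for solving constrained multiobjective optimization problems, Iran. J. Numer. Anal. Optim. 16(2) (2026), 563–589.
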